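# The revenue loss of dynamic programming decomposition in choice-based network revenue management

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic programming decomposition is a standard way to turn the choice-based deterministic linear program (CDLP) into a booking policy. We study how its revenue loss grows when the horizon $T$ and the capacities are scaled together, with stationary demand and finitely many products.

Suppose that the CDLP has a unique dual solution, that all leg prices are positive, and that every offer set of zero reduced cost sells seats on every leg. We show that the policy is then driven by exponentially small terms in its leg-level tables, and we compute their signs and exponents. For any network and choice model, this gives one condition under which the loss is bounded at all capacities for which that dual solution is the unique one, and another under which it is linear in $T$ on an open set of them. For independent demand with generic fares, the two conditions follow from the two signs of one explicit number. For two or more parallel flights and one multinomial logit segment, an open set with linear loss always exists.

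In the worst case, the policy earns an arbitrarily small fraction of the optimal revenue on two legs, even if it is recomputed in every period. Adding one term to its bid prices reduces the loss to $O(\sqrt T)$ on every instance, and to $O(1)$ when the dual solution is unique and the leg prices are positive.

**Key words:** choice behavior, capacity control, dynamic programming decomposition, bid prices, asymptotic optimality.

## 1 Introduction

In choice-based network revenue management (RM), an airline decides in each period which products to offer, and customers choose among them. The exact dynamic program (DP) has one state variable per leg and cannot be solved for realistic networks. Gallego et al. [7] approximate it by a linear program, the CDLP. Liu and van Ryzin [14] show that implementing the primal solution of the CDLP is asymptotically optimal. They also adapt a classical decomposition [17, Chapter 3] to customer choice. It solves one DP per leg, charges the other legs at their dual prices, and uses the resulting marginal values as bid prices. We call this policy DCOMP.

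Miranda Bront, Méndez-Díaz and Vulcano [15] extend both methods to overlapping customer segments. DCOMP is the best policy overall in their experiments. In the first row of their Table 5, however, the plain CDLP policy earns 5.5% more. They observe that neither degeneracy nor a zero no-purchase probability is responsible, and they leave the cause open. They also introduce a weight $\beta$ that blends the tables with the dual prices, suggest tuning it, and experiment with frequent reoptimization.

This raises a basic question. The decomposition is meant to improve on an asymptotically optimal policy. Is it asymptotically optimal itself? If not, can tuning or reoptimization make it so? Both answers are negative, although on some instances the decomposition is within a constant of optimal. Our results are as follows.

1. **What the tables contain.** Several offer sets have zero reduced cost at the dual prices, and the policy must choose among them. The table of a leg differs from its dual price by an exponentially small amount, whose sign and exponent we find (Theorem 1). Given the tied sets, these do not depend on the fares.

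2. **Bounded or linear loss.** The capacity vectors that share a positive vector of dual prices form a polytope, which we call a cell. We call it regular if it is full-dimensional and every tied set sells on every leg. For a regular cell, we give a condition that implies bounded loss throughout its interior, and one that implies linear loss on an open subset (Theorem 2). The choice model is arbitrary, and $\beta\in(0,1]$ plays no role. For independent demand with generic fares, only a case of equality is left undecided (Corollary 1).

3. **Failure in the simplest choice model.** With two or more parallel flights and one multinomial logit (MNL) segment, every regular cell contains an open set with linear loss (Theorem 3 and Corollary 2).

4. **No worst-case guarantee.** On two legs with arbitrarily large capacities, DCOMP can earn an arbitrarily small fraction of the optimal revenue. The same instance defeats every $\beta\in(0,1]$ and every reoptimization schedule (Theorem 4).

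5. **A correction.** Adding a term that compares actual and planned sales makes the loss $O(\sqrt T)$ on every instance. The loss is bounded if the dual solution is unique and the leg prices are positive (Theorem 5). The corrected policy uses one CDLP solution, the same tables and the same offer set problem.

Section 2 discusses related work, and Section 3 states the model. Section 4 analyzes the tables, and Section 5 the policy. The worst-case examples are in Section 6, the correction is in Section 7, and Section 8 concludes.

## 2 Literature review

The theory of leg decompositions has mostly concerned upper bounds. Zhang and Adelman [20] show that the decomposition of [14] bounds the optimal revenue. Topaloglu [18] and Zhang [19] develop other decompositions with their own bounds, and Cooper and Homem-de-Mello [5] study decompositions by time and by state. We are not aware of an earlier result that gives the order of the loss of the DCOMP policy on a network.

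That prices alone need not coordinate the parts of a linear program is an old observation; see Baumol and Fabian [3]. In RM, Talluri and van Ryzin [16] prove that static bid prices are asymptotically optimal when fares are continuously distributed, and Jasin and Kumar [11] show the limits of re-solving bid prices and booking limits. These results do not cover DCOMP, whose prices react to inventory.

Other policies are known to have bounded loss. Jasin and Kumar [10] obtain it under customer choice and nondegeneracy by re-solving the primal problem. Arlotto and Gurvich [1] and Bumpensanti and Wang [4] remove nondegeneracy for independent demand, and Li, Wang and Zhang [13] do so for MNL choice. We do not improve those rates. Our subject is the decomposition itself. The proof of Theorem 2(a) uses an idea from [1, 10], which is to keep the ratio of inventory to remaining time inside a region where the dual solution is constant.

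We borrow three other tools. The comparison arguments of Section 4 are those used for monotone difference schemes [6]. Lemma 3 uses the variation-diminishing property of totally positive matrices [12]. The term added in Section 7 is a dual gradient step, as in Balseiro, Lu and Mirrokni [2], and its stability is proved by a drift argument of the kind used by Hajek [8] and by Huang and Neely [9].

## 3 Model

We use the setting of [14, 15]. There are $m$ legs with capacities $c=(c_1,\dots,c_m)$, and a finite set $N$ of products. Product $j$ has fare $r_j$ and nonzero incidence vector $A_j\in\{0,1\}^m$. We write $i\in A_j$ if it uses leg $i$.

In each of $T$ periods a customer arrives with probability $\lambda$. When offered $S\subset N$, she buys $j\in S$ with probability $P_j(S)$ and nothing with probability $P_0(S)>0$. The main example is the overlapping-segment model

$$P_j(S)=\sum_{l=1}^L p_l\,\frac{v_{lj}}{v_{l0}+\sum_{k\in S}v_{lk}},$$

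where $v_{l0}>0$ and $v_{lj}=0$ outside the consideration set of segment $l$. All our examples are of this form, but the general results do not need it. The expected revenue and consumption per period are

$$R(S)=\lambda\sum_{j\in S}r_jP_j(S),\qquad Q(S)=\lambda\sum_{j\in S}A_jP_j(S)\in[0,1)^m .$$

### 3.1 Dynamic programming formulation

We index time by the number $\tau$ of periods to go, and write $x_\tau$ for the inventory and $S_\tau$ for the offer set. Let $N(x)=\{j:A_j\le x\}$. The optimal revenue is $V_T(c)$, where $V_0=0$ and

$$V_\tau(x)=V_{\tau-1}(x)+\max_{S\subset N(x)}\sum_{j\in S}\lambda P_j(S)\big(r_j-V_{\tau-1}(x)+V_{\tau-1}(x-A_j)\big).$$

Throughout, $c=Tu$ for a fixed rational vector $u>0$, and $T$ grows through values that make $c$ integral. Constants may depend on the model and on $u$, but not on $T$. The letter $C$ denotes a positive constant that may change from line to line.

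### 3.2 Linear programming formulation

With the empty set included as a column, the CDLP is

$$V^{CDLP}=\max\Big\{\sum_S R(S)t(S):\ \sum_S Q(S)t(S)\le c,\ \ \sum_S t(S)=T,\ \ t\ge0\Big\}.$$

Let $(\pi,\sigma)$ be an optimal dual solution, and put

$$\ell(S)=\sigma+\pi^\top Q(S)-R(S)\ge0 .$$

A set is *tied* if $\ell(S)=0$. The *cell* of $\pi$ and its coordinate ranges are

$$K=\operatorname{conv}\{Q(S):S\text{ tied}\},\qquad a_i=\min_{q\in K}q_i,\qquad b_i=\max_{q\in K}q_i .$$

We say that $S$ *lies on* a face $F$ of $K$ if $S$ is tied and $Q(S)\in F$.

If $u\in\operatorname{int}K$, then some optimal solution gives positive time to every tied set. Their columns affinely span $\mathbb R^m$, so the dual solution is unique.

Conversely, suppose that the dual solution is unique and $\pi>0$. Complementary slackness gives $u\in K$. If $u$ were not interior, some nonconstant affine function $\alpha^\top q+\alpha_0$ would be nonnegative on $K$ and zero at $u$. Then $(\pi+t\alpha,\sigma+t\alpha_0)$ would also be optimal for small $t>0$. Hence $u\in\operatorname{int}K$.

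We call the cell *regular* if $\pi>0$, $K$ has nonempty interior, and $a_i>0$ for all $i$. Under independent demand, the last condition says that every leg carries a product whose fare exceeds the sum of its dual prices.

The *loss* of a policy is $V^{CDLP}$ minus its expected revenue. If $\pi>0$ and $u\in\operatorname{int}K$, Theorem 5 shows that the optimal policy has bounded loss. In that case, bounded and linear loss mean the same whether measured from $V^{CDLP}$ or from $V_T(c)$.

**Lemma 1.** *For every policy,*

$$\text{loss}=\mathbb E\sum_{\tau=1}^T\ell(S_\tau)+\pi^\top\mathbb E x_0. \tag{1}$$

*Suppose that $\pi>0$. Let $F$ be a proper face of $K$, and let $f$ be an affine function that is zero on $F$ and positive on $K\setminus F$. There are $t,\gamma>0$, independent of $u\in K$, such that*

$$\text{loss}\ge t\,\big(\gamma M_F-Tf(u)\big), \tag{2}$$

*where $M_F$ is the expected number of periods in which the offer set does not lie on $F$.*

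**Proof.** We have $V^{CDLP}=\pi^\top c+\sigma T$ and $\mathbb E\sum_\tau Q(S_\tau)=c-\mathbb Ex_0$, which give (1). If $f(q)=\alpha^\top q+\alpha_0$, the same identities give

$$\text{loss}=\mathbb E\sum_\tau\big[\ell(S_\tau)+tf(Q(S_\tau))\big]+(\pi+t\alpha)^\top\mathbb Ex_0-tTf(u).$$

Let $\gamma$ be the least value of $f(Q(S))$ over tied sets not on $F$. Choose $t$ so small that $\pi+t\alpha\ge0$ and the bracket is at least $t\gamma$ for every set that is not tied. This proves (2). □

### 3.3 The decomposition policy

For leg $i$ and a real price $p$, let

$$h_i(p)=\max_{S\subset N}\Big\{R(S)-\sum_{k\ne i}\pi_kQ_k(S)-pQ_i(S)\Big\}.$$

The table of leg $i$ is defined by $V^i_0=0$ and

$$V^i_{s+1}(x)=V^i_s(x)+h_i(\Delta V^i_s(x))\quad(x\ge1),\qquad V^i_s(0)=s\,h_i^0, \tag{3}$$

where $\Delta V^i_s(x)=V^i_s(x)-V^i_s(x-1)$. In [15, equation (12)], $h_i^0=0$. If the other legs keep earning after leg $i$ is empty, then $h_i^0=\min_ph_i(p)$. Our results hold under either convention.

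Put $\delta^i_s(x)=\Delta V^i_s(x)-\pi_i$. In state $(\tau,x)$, DCOMP charges $\pi_i+\beta\delta^i_{\tau-1}(x_i)$ for a seat on leg $i$ [15, equations (14) and (15)]. It therefore offers a set $S\subset N(x)$ that maximizes

$$\sigma-\ell(S)-\beta\sum_{i:\,x_i>0}\delta^i_{\tau-1}(x_i)\,Q_i(S). \tag{4}$$

We take $0<\beta\le1$, assume that all maximizations are exact, and allow any rule for choosing among maximizers. To *reoptimize* is to solve the CDLP at the current state and rebuild the tables from its dual solution. There is no reoptimization unless we say so.

## 4 The leg-level tables

We fix a leg and drop its index. The function $h$ is nonnegative, convex and piecewise linear, with slopes in $(-1,0]$. It is constant on $[\bar p,\infty)$ for some $\bar p>0$. Its right and left slopes at $\pi$ are $-a$ and $-b$.

Let $X_s(p)$ be a binomial variable with $s$ trials and success probability $p$, and let

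$$H(w,p)=w\ln\frac wp+(1-w)\ln\frac{1-w}{1-p}.$$

We use Chernoff's bounds and the standard estimate $\mathbb P(X_s(p)=y)\ge e^{-sH(y/s,p)}/(s+1)$.

### 4.1 Binomial bounds

**Lemma 2.** *Let $p\ge0$, and let $-a'$ and $-b'$ be the right and left slopes of $h$ at $p$. Then*

$$\Delta V_s(x)-p\ge-p\,\mathbb P(X_s(b')<x)\quad(x\ge1),$$

$$\Delta V_s(x)-p\le\bar p\,\mathbb P(X_s(a')\ge x-1)\quad(x\ge2).$$

**Proof.** Write $D_s=\Delta V_s$. By (3),

$$D_{s+1}(x)=D_s(x)+h(D_s(x))-h(D_s(x-1)),$$

with $h^0$ in place of $h(D_s(0))$. The right side is nondecreasing in both $D_s(x)$ and $D_s(x-1)$. Both bounds hold at $s=0$, and we use induction.

Let $w_s(x)=p\,\mathbb P(X_s(b')\ge x)$. The slopes of $h$ below $p$ are at most $-b'$. Hence

$$w_s(x)+h(w_s(x))-h(w_s(x-1))\ge(1-b')w_s(x)+b'w_s(x-1)=w_{s+1}(x).$$

Since $h^0\le h(w_s(0))$, it follows that $D_s\ge w_s$ for all $s$.

Now let $w_s(x)=p+\bar p\,\mathbb P(X_s(a')\ge x-1)$. The slopes above $p$ are at least $-a'$, so the displayed inequality holds in reverse, with $a'$ in place of $b'$. Also $h(w_s(1))=\min h\le h(D_s(1))$. Therefore $D_s(x)\le w_s(x)$ for $x\ge2$. □

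### 4.2 Sign and size of the deviation from the dual price

Put $g(d)=h(\pi)-h(\pi+d)$. This function is concave, has slopes in $[0,1)$, and vanishes at zero. The deviations satisfy

$$\delta_0(x)=-\pi,\qquad \delta_{s+1}(x)=\delta_s(x)-g(\delta_s(x))+g(\delta_s(x-1)), \tag{5}$$

where at $x=1$ the last term is replaced by $G=h(\pi)-h^0\ge\sup g$.

For the rest of this section, assume $\pi>0$ and $0<a<b$, as in a regular cell. Choose $0<\rho<\min\{\pi,\bar p\}$ such that $g(d)=ad$ on $[0,\rho]$ and $g(d)=bd$ on $[-\rho,0]$. Define

$$I^+(w)=H(w,a),\qquad I^-(w)=H(w,b),\qquad \theta=\frac{\ln\frac{1-a}{1-b}}{\ln\frac{b(1-a)}{a(1-b)}}.$$

On $[a,b]$, the function $I^+$ increases, $I^-$ decreases, and they cross at $\theta$. The exponent $I^+$ measures the chance of selling out while using the slowest tied set. The exponent $I^-$ measures the chance of having seats left while using the fastest one.

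**Theorem 1.** *Let $\pi>0$, $0<a<b$ and $\eta>0$. For all large $\tau$ and all integers $x$ with $x/\tau\in[a,b]$,*

$$-Ce^{-\tau I^-(x/\tau)}\le\delta_{\tau-1}(x)\le Ce^{-\tau I^+(x/\tau)}. \tag{6}$$

*Moreover,*

$$\delta_{\tau-1}(x)\ge\frac{e^{-\tau I^+(x/\tau)}}{C\tau^2}\ \text{ if }\frac x\tau\le\theta-\eta,\qquad
\delta_{\tau-1}(x)\le-\frac{e^{-\tau I^-(x/\tau)}}{C\tau^2}\ \text{ if }\frac x\tau\ge\theta+\eta. \tag{7}$$

**Proof.** We have

$$\mathbb P(X_{\tau-1}(b)<x)\le\mathbb P(X_\tau(b)\le x),\qquad a\,\mathbb P(X_{\tau-1}(a)\ge x-1)\le\mathbb P(X_\tau(a)\ge x).$$

So Lemma 2 and Chernoff's bounds give (6).

For (7), we must show that the positive and negative terms of (5) do not cancel. We compare $\delta$ with a random walk that is killed when it crosses a line of slope close to $\theta$.

*1. The positive side.* Fix $w$ with $\max\{a,\theta-\eta\}<w<\theta$. Consider a walk $Y$ that starts at zero and has Bernoulli($a$) steps. Let $p_k(y)$ be the probability that $Y_k=y$ and $Y_l\le wl$ for all $l\le k$.

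Every binary sequence of length $k$ and sum $y$ has a cyclic shift whose $l$-th partial sum is at most $ly/k$ for all $l$: start just after a maximum of $Y_l-ly/k$. Hence, for $k\ge1$,

$$p_k(y)\ge\frac{\mathbb P(X_k(a)=y)}k\ge\frac{e^{-kH(y/k,a)}}{(k+1)^2}\qquad(0\le y\le wk). \tag{8}$$

Since $G\ge a\rho$, the value $\delta_s(1)$ rises by at least $a\rho/2$ per step while it is below $\rho/2$. By monotonicity, it then stays at or above $\rho/2$. Take $s_0$ large enough for this to have happened. We claim that

$$\delta_{s_0+k}(1+y)\ge \omega_k\,p_k(y)\qquad(0\le y\le wk), \tag{9}$$

where $\omega_0=\rho/2$ and $\omega_{k+1}=\omega_k-e_k$. Here

$$e_k=\frac{\pi\,\mathbb P(X_{s_0+k}(b)\le y)}{p_{k+1}(y)}$$

if there is an integer $y$ with $wk<y\le w(k+1)$, and $e_k=0$ otherwise.

To bound $e_k$, choose $z\in(0,1)$ with $z^{-w}(1-b+bz)=e^{-I^-(w)}$. The probability in the numerator is at most $z^{-y}(1-b+bz)^{s_0+k}$. Together with (8), this gives

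$$e_k\le C(1-b+bz)^{s_0}(k+2)^2e^{-k(I^-(w)-I^+(w))},$$

with $C$ independent of $s_0$. Since $w<\theta$, we can enlarge $s_0$ so that $\sum_ke_k\le\rho/4$. Then $\omega_k\ge\rho/4$ for all $k$.

We prove (9) by induction on $k$. It always holds at $y=0$. In the step from $k$ to $k+1$, if $1\le y\le wk$, monotonicity of (5) gives the lower bound

$$\omega_k\big((1-a)p_k(y)+ap_k(y-1)\big)=\omega_kp_{k+1}(y).$$

If $wk<y\le w(k+1)$, the last term of (5) is at least $a\omega_kp_k(y-1)=\omega_kp_{k+1}(y)$. By Lemma 2, the first two terms total at least $-\pi\,\mathbb P(X_{s_0+k}(b)\le y)=-e_kp_{k+1}(y)$. This proves (9).

Now take $k=\tau-1-s_0$ and $y=x-1$. For large $\tau$ we have $y\le wk$ and $kH(y/k,a)=\tau I^+(x/\tau)+O(1)$. The first part of (7) follows from (8) and (9).

*2. The negative side.* Fix $w$ with $\theta<w<\min\{b,\theta+\eta\}$. Let $p_k(y)$ now refer to Bernoulli($b$) steps and the constraint $Y_l\ge wl$. The estimate (8) holds with $b$ in place of $a$, for $wk\le y\le k$.

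By (5), $\delta_s(x)=-\pi$ for $x>s$. This starts an induction for

$$-\delta_{s_0+k}(s_0+1+y)\ge\omega_k\,p_k(y)\qquad(y\ge wk),$$

again with $\omega_0=\rho/2$ and $\omega_{k+1}=\omega_k-e_k$. If $y-1\ge wk$, the inductive step follows from monotonicity. If $w(k+1)\le y<wk+1$, the first two terms of (5) total at most $-(1-b)\omega_kp_k(y)=-\omega_kp_{k+1}(y)$. By Lemma 2, the last term is at most $e_kp_{k+1}(y)$, where now

$$e_k=\frac{\bar p\,\mathbb P(X_{s_0+k}(a)\ge s_0+y-1)}{p_{k+1}(y)}.$$

As before, $e_k=0$ if there is no such $y$. Choose $z>1$ with $z^{-w}(1-a+az)=e^{-I^+(w)}$. Then

$$e_k\le C\Big(\frac{1-a+az}z\Big)^{s_0}(k+2)^2e^{-k(I^+(w)-I^-(w))}.$$

Since $w>\theta$, the sum of the $e_k$ is at most $\rho/4$ for large $s_0$. Taking $k=\tau-1-s_0$ and $y=x-1-s_0$ gives the second part of (7). □

Thus a leg asks for slower sales when its inventory per remaining period is below $\theta$, and for faster sales when it is above. The number $\theta$ is the same for all capacities in the cell. It need not be close to the sales rate that the CDLP assigns to the leg.

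### 4.3 Variation over a few seats

The next lemma applies near $\theta$ as well.

**Lemma 3.** *Let $\pi>0$ and $0<a<b$. For all $\eta,C_0>0$ there is an integer $k$ with the following property. If $s$ is large and $x/s\in[a+\eta,b-\eta]$, then $|\delta_s(x')|>C_0|\delta_s(x)|$ for some $x'$ with $|x'-x|\le k$.*

**Proof.** Put $W_s^+(x)=\mathbb P(X_s(a)\ge x-1)$ and $W^-_s(x)=\mathbb P(X_s(b)<x)$. For $0\le\omega\le\rho$, both $\omega W^+$ and $-\omega W^-$ satisfy the recursion in (5), with $G$ replaced by $a\omega$ and by $0$, respectively.

Let $d$ be $\delta$ minus either function. Then $d_0<0$, and

$$d_{s+1}(x)=(1-\alpha_{s,x})d_s(x)+\alpha_{s,x-1}d_s(x-1)$$

for some $\alpha_{s,x}\in[0,1)$. At $x=1$ the last term is replaced by a nonnegative number. If $d_s$ is negative exactly on $\{x\ge x^*\}$, then $d_{s+1}$ is nonnegative below $x^*$ and negative above it. By induction, $d_s(x)<0$ implies $d_s(x+1)<0$.

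The ratios of consecutive binomial probabilities give a number $\varrho\in(0,1)$, independent of $k$, such that for large $s$,

$$W_s^+(x)\le\varrho^kW_s^+(x-k),\qquad W_s^-(x)\le\varrho^kW_s^-(x+k).$$

There are three cases.

- If $\delta_s(x)>0$, take $\omega=\rho\,\delta_s(x)/(\bar p\,W^+_s(x))$, which is at most $\rho$ by Lemma 2. Then $\delta_s-\omega W_s^+$ is nonnegative at $x$, and hence at $x-k$. So $\delta_s(x-k)\ge(\rho/\bar p)\varrho^{-k}\delta_s(x)$.
- If $\delta_s(x)<0$, take $\omega=\rho|\delta_s(x)|/(\pi W^-_s(x))\le\rho$. Then $\delta_s+\omega W_s^-$ is negative at $x$, and hence at $x+k$. So $|\delta_s(x+k)|\ge(\rho/\pi)\varrho^{-k}|\delta_s(x)|$.
- If $\delta_s(x)=0$, then $\delta_s(x+1)\ne0$. Indeed, $G>0$, and both $g(d)$ and $d-g(d)$ have the strict sign of $d$. Induction in (5) then shows that $\delta_s$ is positive below some site and negative above it.

A large enough $k$ works in all three cases. □

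## 5 Bounded and linear loss

In this section $K$ is a regular cell, and $B=\prod_i[a_i,b_i]$ is its bounding box.

### 5.1 How the policy chooses among tied sets

For $q\in B$ and tied sets $S,S'$ with $Q(S)\neq Q(S')$, define

$$I(S,S';q)=\min\Big(\{I_i^+(q_i):Q_i(S)<Q_i(S')\}\cup\{I_i^-(q_i):Q_i(S)>Q_i(S')\}\Big).$$

This is the exponent of the strongest reason that any leg has to prefer $S$ to $S'$. We say that $S$ *beats* $S'$ at $q$ if $I(S,S';q)<I(S',S;q)$. This is an open condition in $q$.

Some tied set is unbeaten at every $q$. To see this, put $d_i=e^{-sI_i^+(q_i)}-e^{-sI_i^-(q_i)}$ for large $s$. If $S$ beats $S'$, then $d^\top Q(S)<d^\top Q(S')$. So a tied set that minimizes $d^\top Q$ is unbeaten.

**Lemma 4.** *Every $q\in B$ has a neighborhood in $B$ such that, if $\tau$ is large and $x/\tau$ is in that neighborhood, DCOMP does not offer a tied set that is beaten at $q$.*

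**Proof.** All products are available, because $x_i\ge a_i\tau>0$. Suppose that $S$ beats $S'$ at $q$, and that leg $i$ attains $I(S,S';q)$. Assume $Q_i(S)<Q_i(S')$; the other case is symmetric. Then

$$I_i^+(q_i)<I(S',S;q)\le I_i^-(q_i),$$

so $q_i<\theta_i$. These inequalities hold with a margin near $q$. Consider the sum

$$\sum_l\delta^l_{\tau-1}(x_l)\,\big(Q_l(S)-Q_l(S')\big).$$

By (7), its $i$-th term is at most $-e^{-\tau I_i^+(x_i/\tau)}/(C\tau^2)$. By (6), every term is at most $Ce^{-\tau I(S',S;x/\tau)}$. The sum is therefore negative for large $\tau$, and $S$ is strictly better than $S'$ in (4). □

### 5.2 A criterion for general networks and choice models

**Theorem 2.** *Let $K$ be a regular cell and $0<\beta\le1$.*

*(a) Suppose that for every facet $F$ of $K$ and every $q\in F$, all tied sets unbeaten at $q$ lie on $F$. Then DCOMP has loss $O(1)$ for every $u\in\operatorname{int}K$. This remains true under any reoptimization schedule.*

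*(b) Suppose that for some facet $F$ and some $q\in F$, no tied set unbeaten at $q$ lies on $F$. Then DCOMP has loss $\Omega(T)$ for every $u$ in a nonempty open subset of $K$.*

**Proof.** (a) For each facet $F$, choose an affine function $f_F$ that is zero on $F$ and positive on the rest of $K$. Let $K_\varepsilon=\{q:f_F(q)\ge\varepsilon\text{ for all }F\}$. We can choose $\varepsilon>0$, and then $\tau_0$, so that the following hold.

1. $f_F(u)\ge2\varepsilon$ for all $F$.
2. If $\tau>\tau_0$ and $x/\tau\in K_\varepsilon$, the offer set is tied. Indeed, $K_\varepsilon$ is a compact subset of $\operatorname{int}B$, so the deviations tend to zero uniformly by (6).
3. If in addition $f_F(x/\tau)\le2\varepsilon$, the offer set lies on $F$. This follows by covering $F$ with finitely many neighborhoods from Lemma 4.

Let $\nu$ be the number of periods to go when, for the first time, $x_\tau/\tau\notin K_\varepsilon$ or $\tau\le\tau_0$. Reoptimization before that time returns the same dual solution, and so changes nothing.

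Fix $F$ and put $Z_\tau=\tau f_F(x_\tau/\tau)$. The increments $Z_{\tau-1}-Z_\tau$ are bounded and have conditional mean $-f_F(Q(S_\tau))$.

Suppose that $\nu=k>\tau_0$ and $Z_k<\varepsilon k$. Let $s>k$ be the smallest index with $Z_s\ge2\varepsilon s$, which exists by fact 1. By fact 3, the conditional means vanish for $k<\tau<s$. So the centered increments from $s$ down to $k$ sum to at most

$$\varepsilon k-2\varepsilon s+C\le-\varepsilon s+C.$$

For fixed $s$ and $k$, Azuma's inequality bounds the probability of such a sum by $Ce^{-s/C}$. Summing over $s>k$ and over the facets gives $\mathbb P(\nu=k)\le Ce^{-k/C}$. Hence $\mathbb E\nu=O(1)$.

Only the last $\nu$ periods contribute to the sum in (1). Also, each leg ends with at most $\nu+1$ seats, since $K\subset[0,1]^m$. The loss is thus at most $C(1+\mathbb E\nu)$.

(b) The hypothesis is open in $q$, so we may take $q$ in the relative interior of $F$.

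We first check that $q\in\operatorname{int}B$. Otherwise $F$ is contained in a hyperplane on which some coordinate $i$ equals $a_i$ or $b_i$. Since $F$ is a facet, there is only one such coordinate. Exactly one of the $2m$ exponents then vanishes at $q$, and every set on $F$ beats every tied set not on $F$. An unbeaten set exists and must lie on $F$, contrary to the hypothesis.

By Lemma 4, there is a ball around $q$ in which, for large $\tau$, DCOMP offers no set on $F$. During the first $\zeta T$ periods, each coordinate of $x_\tau/\tau$ differs from that of $u$ by at most $\zeta/(1-\zeta)$, whatever customers do. Fix a small $\zeta>0$. Then $M_F\ge\zeta T-1$ for all $u$ close to $q$ and all large $T$. By (2), the loss is linear for every such $u\in\operatorname{int}K$ with $f_F(u)<\gamma\zeta/2$. □

If the $2m$ exponents at $q$ are distinct, all unbeaten sets have the same column. So the theorem can be silent only if, at some boundary point, two exponents coincide and unbeaten sets lie both on and off a facet. Section 5.4 settles an important case of this kind.

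### 5.3 Independent demand

Suppose that product $j$ sells with probability $\lambda_j>0$ in each period in which it is offered, whatever else is offered. Call it *marginal* if $r_j=\pi^\top A_j$. For generic fares, a regular cell has exactly $m$ marginal products. In that case

$$K=\Big\{a+\sum_{j\text{ marginal}}y_jA_j:\ 0\le y_j\le\lambda_j\Big\},$$

and the facets are given by $y_j=0$ and $y_j=\lambda_j$. Define

$$\Gamma_j(q)=\min_{i\in A_j}I_i^-(q_i)-\min_{i\in A_j}I_i^+(q_i),$$

$$\Gamma=\min_{j\text{ marginal}}\min\big\{\Gamma_j(b-\lambda_jA_j),\ -\Gamma_j(a+\lambda_jA_j)\big\}.$$

**Corollary 1.** *Consider independent demand and a regular cell with exactly $m$ marginal products. If $\Gamma>0$, DCOMP has bounded loss for every $u\in\operatorname{int}K$. If $\Gamma<0$, it has linear loss on a nonempty open subset of $K$.*

*The second case occurs whenever some marginal product accounts for less than half of the marginal demand on each of its legs.*

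**Proof.** Let $j$ be marginal, and let $S$ be a tied set without $j$. Then $S$ beats $S\cup\{j\}$ where $\Gamma_j>0$, and is beaten by it where $\Gamma_j<0$. The function $\Gamma_j$ is nonincreasing in each coordinate. The largest point of the facet $y_j=0$ is $b-\lambda_jA_j$, and the smallest point of the facet $y_j=\lambda_j$ is $a+\lambda_jA_j$.

So $\Gamma>0$ gives the hypothesis of Theorem 2(a). If $\Gamma<0$, the hypothesis of Theorem 2(b) holds at one of these points.

Finally, suppose that $2\lambda_j<b_i-a_i$ for all $i\in A_j$. Then $\Gamma_j(a+\lambda_jA_j)>\Gamma_j(b-\lambda_jA_j)$. The two numbers associated with $j$ have a negative sum, so $\Gamma<0$. □

For example, take two legs whose marginal products are a local fare on leg 1 and a connecting fare, with rates $\lambda_{\rm loc}$ and $\lambda_{\rm con}$. The condition $\Gamma>0$ becomes

$$a_1+\lambda_{\rm con}<\theta_1<a_1+\lambda_{\rm loc}.$$

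If $a_1=0.1$ and $\lambda_{\rm loc}+\lambda_{\rm con}=0.3$, then $\theta_1\approx0.2263$. The behavior changes when the connecting share of marginal demand passes about 42.1%.

### 5.4 Substitution between flights

At a vertex of the cell, the CDLP uses a single column. We now show that DCOMP cannot follow this plan if the vertex is not extreme for any leg and every leg has local sales.

**Theorem 3.** *Let $K$ be a regular cell with a vertex $q\in\operatorname{int}B$. Suppose that every tied set with column $q$ sells with positive probability, for each leg, a product that uses only that leg. Then for $0<\beta\le1$, DCOMP has loss $\Omega(T)$ for every $u\in\operatorname{int}K$ close enough to $q$.*

**Proof.** We consider only states with $\tau$ large and $x/\tau$ near $q$, so all products are available. Call a state *compatible* if a tied set with column $q$ maximizes (4). In such a state, the vector $\delta$ of deviations satisfies $\delta^\top(Q(S)-q)\ge0$ for all tied $S$.

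Let $\eta_0=\min_i\min\{q_i-a_i,\,b_i-q_i\}$. For a given leg $i$, choose a tied $S$ with $Q_i(S)=a_i$ if $\delta^i\ge0$, and with $Q_i(S)=b_i$ otherwise. It follows that every compatible state satisfies

$$|\delta^i|\le C_0\max_{l\ne i}|\delta^l|\quad\text{for all }i,\qquad C_0=m/\eta_0. \tag{10}$$

Choose $k$ so that Lemma 3 holds for all legs, with this $C_0$ and $\eta=\eta_0/2$. Given $(\tau,x)$, consider the state with $\tau-2mk$ periods to go and $k$ fewer seats on every leg. Let $i$ be a leg with the largest $|\delta^i|$ in that state. By Lemma 3, changing its inventory by at most $k$ seats violates (10). So some state $(\tau-2mk,\,x-y)$ with $y\in\{0,\dots,2k\}^m$ is not compatible.

Fix a sequence of $2mk$ outcomes, each a local sale or no sale, that leads to this state. Whenever a tied set with column $q$ is offered, the next prescribed outcome has probability at least some constant $p_*>0$. Therefore, with conditional probability at least $p_*^{2mk}$, DCOMP offers a set not on the face $\{q\}$ within $2mk+1$ periods.

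Apply this to consecutive blocks in the first $\zeta T$ periods, with $\zeta$ small as in the proof of Theorem 2(b). We obtain $M_{\{q\}}\ge T/C$ for large $T$, with the same $C$ for all $u$ near $q$. Now apply (2), noting that $f(u)\to0$ as $u\to q$. □

**Corollary 2.** *Consider $m\ge2$ parallel flights, so that each product uses one leg, and one MNL segment with positive weights. Every regular cell contains a nonempty open set on which DCOMP has linear loss.*

**Proof.** Normalize $v_0=1$, let $i(j)$ be the flight of product $j$, and put $z=\sigma/\lambda$. Then

$$\ell(S)=\lambda\,\frac{z-\sum_{j\in S}v_j(r_j-\pi_{i(j)}-z)}{1+\sum_{j\in S}v_j}.$$

So a tied set consists of $S^-=\{j:r_j-\pi_{i(j)}>z\}$ and any subset of the *optional* products, for which $r_j-\pi_{i(j)}=z$.

If $W_i$ is the weight offered on flight $i$, then $Q_i=\lambda W_i/(1+\sum_lW_l)$. Since $a_i>0$, the set $S^-$ contains a product on every flight. Every flight also has an optional product. Otherwise $W_i$ would be constant, and $K$ would lie in the hyperplane $Q_i=W_i(\lambda-\sum_lQ_l)$.

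The column $q=Q(S^-)$ is the unique minimizer of total sales, so it is a vertex. Adding an optional product on flight $i$ raises $Q_i$ and lowers every other coordinate. Hence $q\in\operatorname{int}B$, and Theorem 3 applies. □

Regular cells are easy to exhibit in this model. Choose on each flight $i$ a fare $\hat r_i$ other than its highest, and put $z=\sum_jv_j(r_j-\hat r_{i(j)})^+$. If $z<\min_i\hat r_i$, the prices $\pi_i=\hat r_i-z$ define one.

## 6 Worst-case examples

The loss can amount to nearly all of the revenue.

**Theorem 4.** *Let $\varepsilon\in(0,1/4)$ be rational. In each of the following settings there is an instance with a unique dual solution on which, for every $\beta\in(0,1]$ and all large $T$, DCOMP earns at most $10\varepsilon\,V_T(c)$.*

*(a) Two legs, five products and independent demand, under every reoptimization schedule. The schedule may be adaptive and may include every period.*

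*(b) Two parallel flights, three products and two MNL segments, without reoptimization.*

**Proof.** By Theorem 5, whose proof does not use this section, $V_T(c)=V^{CDLP}-O(\sqrt T)$. So it suffices to compare with $V^{CDLP}$.

(a) Let $\mu=\varepsilon/20$ and $u=(2\mu,\mu)$. The products are as follows.

| Product | Legs | Fare | Sale probability if offered |
|---|---|---|---|
| Discount 1 | 1 | $\varepsilon$ | $1/4$ |
| Discount 2 | 2 | $\varepsilon$ | $1/4$ |
| Connection | 1 and 2 | $1$ | $5\mu$ |
| Full 1 | 1 | $1$ | $a_1$ |
| Full 2 | 2 | $1$ | $a_2$ |

The prices $\pi^{(1)}=(\varepsilon,1-\varepsilon)$ have the regular cell

$$K^{(1)}=\big\{q:\ 0\le q_2-a_2\le5\mu,\ \ 0\le(q_1-a_1)-(q_2-a_2)\le1/4\big\}.$$

Exchanging the legs gives $\pi^{(2)}$ and $K^{(2)}$. In $K^{(i)}$, leg $i$ has the range $[a_i,\,a_i+1/4+5\mu]$, and its threshold $\theta_i$ tends to zero with $a_i$. Choose $a_1,a_2\in(0,\varepsilon\mu/2)$ so that both thresholds are below $\varepsilon\mu$ and $a_1-a_2$ is irrational.

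Call a period *early* if $\tau\ge T/2$ and both legs have at least $\varepsilon\mu T$ seats. The early periods form an initial part of the horizon. In each of them, $x/\tau$ is a rational point of $[\varepsilon\mu,4\mu]^2$, and hence is interior to $K^{(1)}$ or to $K^{(2)}$.

Under any schedule, the tables used in an early period therefore come from some $\pi^{(i)}$. By (7), the bid price of leg $i$ is then below $\varepsilon$, so discount $i$ is offered. A seat is thus sold with probability at least $1/4$ in each early period. There are $3\mu T$ seats, so the expected number of early periods is at most $12\mu T$.

We now bound the expected revenue.

- Connections sold in early periods earn at most $5\mu\cdot12\mu T=3\varepsilon\mu T$.
- By Markov's inequality, there are $T/2$ or more early periods with probability at most $24\mu=1.2\varepsilon$. Otherwise they end with fewer than $\varepsilon\mu T$ seats on some leg. Later connections thus earn at most $2.2\varepsilon\mu T$.
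- Discounts earn at most $3\varepsilon\mu T$, and full fares earn at most $\varepsilon\mu T$.

The total is at most $9.2\varepsilon\mu T$, whereas $V^{CDLP}\ge c^\top\pi^{(1)}\ge\mu T$.

(b) Flight 1 has a discount fare $\varepsilon$, and both flights have a full fare $1$. A leisure segment considers only the discount, which sells with probability $1/4$ per period when offered. A business segment arrives with probability $\mu=\varepsilon/4$ and considers the two full fares. Its weights are $\varepsilon^{-2}$ for flight 1, $\varepsilon^{-1}$ for flight 2, and $1$ for no purchase. Let $u=(2\mu,2\varepsilon\mu)$.

At the prices $\pi=(\varepsilon,\varepsilon^2)$, the discount has zero margin. The best offers to the business segment are flight 2 alone and both flights. Each has adjusted revenue $\sigma=\mu(1-\varepsilon)$, and their columns are

$$\frac{\mu\,(0,1)}{1+\varepsilon}\qquad\text{and}\qquad\frac{\mu\,(1,\varepsilon)}{1+\varepsilon+\varepsilon^2}.$$

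The cell is the parallelogram formed by these two points and their translates by $(1/4,0)$. It contains $u$ in its interior. So the dual solution is unique, and $V^{CDLP}\ge\mu(1-\varepsilon)T$.

Here $a_1=0$, so the function $g$ of leg 1 is nowhere positive. Induction in (5) gives $\delta^1_s(x)<0$ for all $x\ge2$. The discount is therefore offered whenever flight 1 has at least two seats. The expected number of such periods is at most $8\mu T=2\varepsilon T$.

Full fares on flight 1 thus earn at most $2\varepsilon\mu T+1$. The discount earns at most $2\varepsilon\mu T$, and so does flight 2. The total is at most $6\varepsilon\mu T+1$, and $6/(1-\varepsilon)<10$. □

In example (a), whichever leg has spare seats regards the connection as worth no more than its own discount. In example (b), flight 1 expects flight 2 to carry all the business customers at a small price, although flight 2 has almost no seats.

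## 7 A corrected decomposition

The tables use the dual solution of the CDLP but discard its planned sales. One number per leg restores the missing information.

Fix optimal primal and dual solutions for $u$, and let $\bar q=\sum_St(S)Q(S)/T\le u$. Define

$$z_\tau=(T-\tau)\bar q-(c-x_\tau),$$

which is planned minus actual sales to date. Fix any $\kappa>0$. The *corrected policy* uses the bid prices

$$\pi_i+\beta\,\delta^i_{\tau-1}(x_i)-\eta_\tau z_{\tau,i},\qquad \eta_\tau=\frac{\kappa}{\min\{\tau,\sqrt T\}}. \tag{11}$$

Each price still depends only on time and on the inventory of its own leg. Below, $|\cdot|$ is the Euclidean norm.

**Theorem 5.** *Let $0\le\beta\le1$ and $\kappa>0$.*

*(a) For every network, choice model and $u>0$, the corrected policy has loss $O(\sqrt T)$.*

*(b) If the dual solution is unique and $\pi>0$, its loss is $O(1)$.*

**Proof.** The increment $z_{\tau-1}-z_\tau$ has norm at most $\sqrt m$ and conditional mean $\bar q-Q(S_\tau)$. Also,

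$$x_\tau=\tau u+(T-\tau)(u-\bar q)+z_\tau,\qquad \pi^\top(u-\bar q)=0. \tag{12}$$

We write $\mathbb E_\tau$ for expectation given the history and the current offer, and $\delta$ for the current vector of deviations.

(a) Fix a small $\varepsilon$ with $0<\varepsilon<\min_iu_i$. Let $\nu$ be the number of periods to go when, for the first time, $\tau\le\sqrt T$ or $|z_\tau|>\varepsilon\tau$. Before then, all products are available and $\eta_\tau=\eta:=\kappa/\sqrt T$.

The offered set is at least as good, at the prices (11), as the mixture of tied sets in the primal solution. Hence

$$\ell(S_\tau)\le(\beta\delta-\eta z_\tau)^\top\big(\bar q-Q(S_\tau)\big). \tag{13}$$

Put $U^i_\tau(x)=\pi_ix+\sigma\tau-V^i_\tau(x)$ and $\phi_i(d)=\bar q_id-g_i(d)$. By (3), the conditional mean increment of $U^i_\tau(x_{\tau,i})$ is $Q_i(S_\tau)\delta^i-g_i(\delta^i)$. Define

$$\Psi_\tau=\frac\eta2|z_\tau|^2+\beta\sum_iU^i_\tau(x_{\tau,i}).$$

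Then (13) gives

$$\ell(S_\tau)+\mathbb E_\tau\Psi_{\tau-1}-\Psi_\tau\le\frac{\eta m}2+\beta\sum_i\phi_i(\delta^i). \tag{14}$$

We need two facts.

*1. $U^i\ge0$ and $U_T^i(c_i)=O(\sqrt T)$.* The table (3) is the value of a single-leg control problem. Its expected reward per period is $\sigma+\pi_iQ_i(S)-\ell(S)$ while seats remain, and $h_i^0\in[0,\sigma]$ afterwards. This gives $U^i\ge0$.

Sampling offer sets independently from the primal solution earns $\sigma+\pi_iu_i$ per period until the leg is empty. By Chebyshev's inequality, the leg is empty with $\tau$ periods to go with probability at most $\min\{1,\,T/(u_i\tau)^2\}$. These probabilities sum to $O(\sqrt T)$, which gives the second claim.

*2. $\phi_i(\delta^i)\le Ce^{-\tau/C}$ for $\tau>\nu$.* Since $a_i\le\bar q_i\le b_i$, the function $\phi_i$ is nonnegative. It is convex, piecewise linear and Lipschitz, and its zero set is an interval $[d_-,d_+]$ that contains $0$.

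If $d_+$ is finite, the right slope of $h_i$ at $\pi_i+d_+$ is $-a'$ with $a'<\bar q_i$. By (12), $x_i/\tau\ge\bar q_i-\varepsilon$, which exceeds $a'$ for small $\varepsilon$. Lemma 2 gives $\delta^i\le d_++Ce^{-\tau/C}$.

If $\pi_i+d_->0$, then $\pi_i>0$, so $x_i/\tau\le\bar q_i+\varepsilon$. The left slope at $\pi_i+d_-$ is $-b'$ with $b'>\bar q_i$. For small $\varepsilon$, Lemma 2 gives $\delta^i\ge d_--Ce^{-\tau/C}$. If instead $\pi_i+d_-\le0$, then $\delta^i\ge-\pi_i\ge d_-$. This proves the fact.

Now sum (14) over $\tau>\nu$. The two facts give

$$\mathbb E\sum_{\tau>\nu}\ell(S_\tau)+\frac\eta2\,\mathbb E|z_\nu|^2=O(\sqrt T).$$

So $\mathbb E|z_\nu|=O(\sqrt T)$. Since $\nu\le\sqrt T+|z_\nu|/\varepsilon$, we also have $\mathbb E\nu=O(\sqrt T)$. By (12), the remaining terms of (1) total at most $C\,\mathbb E(\nu+|z_\nu|)$. This proves (a).

(b) Now $\bar q=u$, and $K$ contains a ball of some radius $2r>0$ around $u$. Let $\nu$ be the number of periods to go when, for the first time, $\tau\le\tau_0$ or $|z_\tau|>\varepsilon\min\{\tau,\sqrt T\}$. Here $\varepsilon$ is a small constant and $\tau_0$ a large one.

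For $\tau>\nu$, Lemma 2 gives $|\delta|\le Ce^{-\tau/C}$, and we have $|\eta_\tau z_\tau|\le\kappa\varepsilon$. The offer set is therefore tied. Its column maximizes $(z_\tau-e)^\top q$ over $q\in K$, where $e=\beta\delta/\eta_\tau$ has norm at most one. Hence

$$z_\tau^\top\big(Q(S_\tau)-u\big)\ge2r|z_\tau|-2r-\sqrt m .$$

Whenever $|z_\tau|$ exceeds a suitable constant, it follows that

$$\mathbb E_\tau|z_{\tau-1}|-|z_\tau|\le\frac{\mathbb E_\tau|z_{\tau-1}|^2-|z_\tau|^2}{2|z_\tau|}\le-r .$$

The increments are bounded. So for a small $\gamma>0$ and all $\tau>\nu$,

$$\mathbb E_\tau e^{\gamma|z_{\tau-1}|}\le(1-\gamma r/2)\,e^{\gamma|z_\tau|}+C.$$

Starting from $z_T=0$, induction gives $\mathbb E\big[e^{\gamma|z_\tau|}\mathbb 1\{\nu\le\tau\}\big]\le C$. Therefore

$$\mathbb P(\nu=\tau)\le Ce^{-\gamma\varepsilon\min\{\tau,\sqrt T\}}\qquad(\tau>\tau_0),$$

and $\mathbb E\nu=O(1)$. By (1) and (12), the loss is at most $C(1+\mathbb E\nu)$. □

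## 8 Conclusions

Inside a regular cell, each leg of the decomposition steers its inventory toward a threshold $\theta_i$ that ignores the sales planned by the CDLP. Conflicts between legs are settled by their exponents. If this rule keeps the state inside the cell, the loss is bounded. If it pushes the state across a facet, the loss is linear for an open set of capacities.

Failure therefore requires neither degeneracy nor customers who always buy. It cannot be ruled out by tuning $\beta\in(0,1]$ or by reoptimizing, but the correction (11) removes it. This is consistent with the poor result reported in [15], although we have not analyzed that particular instance and do not claim to have identified its cause.

Our results are asymptotic, and they assume stationary demand and exact maximization. The criterion does not cover cells with a zero leg price or with $a_i=0$, nor every coincidence of exponents. It also remains to be seen how much the correction gains at practical capacities when offer sets are computed heuristically.
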